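# Singular subspaces under Gaussian perturbations: one theorem for all norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation bounds for singular subspaces in the signal-plus-noise model are usually proved one norm at a time. We show that this is unnecessary for Gaussian noise. For an arbitrary signal, the error of a suitably aligned singular subspace is dominated in the convex order by a constant multiple of its first-order term. If the left and right first-order terms have operator norm of order $\kappa\ll1$, then the first-order approximation has relative error $O(\kappa)$ in every norm. This rate is sharp, and it needs no further assumption on the rank, coherence or condition number. Special cases improve K. Wang's unitarily invariant, $\ell_\infty$, $\ell_{2,\infty}$, directional and weighted bounds. We also settle her question on aligned singular values. The proofs rest on an exponential inequality for skew-symmetric images of convex gradients.

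## 1. Introduction

Spectral methods are judged by many different losses. Principal angles measure overall accuracy, row norms govern clustering, and linear forms govern inference. Each of these losses has acquired its own perturbation theory.

Let $A$ be a deterministic real $N\times n$ matrix of rank $r$, and let
$$\widetilde A=A+E,$$
where $E$ has independent $\mathcal N(0,1)$ entries. Other noise levels follow by scaling. Write $A=UDV^T=\sum_{i\le r}\sigma_iu_iv_i^T$ with $\sigma_1\ge\dots\ge\sigma_r>0$, and complete $(u_i)$ and $(v_i)$ to orthonormal bases. Put $m=\max\{N,n\}$, $\sigma_j=0$ for $j>r$, $\delta_l=\sigma_l-\sigma_{l+1}$ and $\delta_0=\infty$. Let $U_l=(u_1,\dots,u_l)$, and define $V_l$ likewise. Tildes mark the corresponding objects for $\widetilde A$.

The classical result is the following.

**Theorem 1.1** (Wedin [18]). *If $\sigma_l>\widetilde\sigma_{l+1}$, then every unitarily invariant norm satisfies*
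$$|||\sin\angle(U_l,\widetilde U_l)|||\le\frac{\max\{|||P_{U_l^\perp}E\widetilde V_l|||,\ |||P_{V_l^\perp}E^T\widetilde U_l|||\}}{\sigma_l-\widetilde\sigma_{l+1}}.$$

K. Wang [16] proved stochastic versions of this theorem for a long list of losses: unitarily invariant norms, the $\ell_\infty$ and $\ell_{2,\infty}$ norms, linear and bilinear forms, and row norms weighted by singular values. The bounds differ in form, and her simulations suggest that several of them lose powers of $r$. The list prompts a question.

> Which norms admit a stochastic Wedin theorem, and is there one formula that gives the right answer for all of them?

We show that all norms do. The formula is the norm of the first-order term, an explicit Gaussian matrix. Once first-order perturbation theory predicts a small error in the operator norm, its prediction is accurate in every other norm.

The obstacle, pointed out in [16], is that $E$ and the perturbed singular vectors are dependent. We show that the skew-symmetric parts of $E\widetilde V_l\widetilde U_l^T$ and $E^T\widetilde U_l\widetilde V_l^T$ obey the same exponential bound as they would under independence. These parts determine the rotation of the subspaces.

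**Organization:** Section 2 states the results and Section 3 reviews earlier work. Section 4 discusses sharpness and scope. Section 5 gives two applications. Section 6 collects the tools and outlines the argument. The proofs are in Sections S.1–S.5.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, $\langle\cdot,\cdot\rangle$ the trace inner product, and $\|\cdot\|_{2,\infty}$ the largest row norm. $P_H$ is the orthogonal projection onto the column space of $H$. We write $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The letters $C,c$ denote positive universal constants.

## 2. New perturbation bounds

### 2.1. A stochastic Wedin theorem for every norm

Throughout, we fix $1\le k\le s\le r$ with $s<m$ and
$$\delta:=\min\{\delta_{k-1},\delta_s\}>0.$$
Let $I=\{k,\dots,s\}$, $w=|I|$ and $U_I=(u_k,\dots,u_s)$, and define $V_I$ and $D_I$ likewise. The error studied in [16] is
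$$W:=\widetilde U_I-P_{U_I}\widetilde U_I .$$
Its singular values are the sines of the principal angles between $U_I$ and $\widetilde U_I$.

The *first-order term* is the $N\times w$ matrix $L$ with columns
$$L_i=\sum_{j\le N,\ j\notin I}\frac{\sigma_i\,u_j^TEv_i+\sigma_j\,u_i^TEv_j}{\sigma_i^2-\sigma_j^2}\,u_j,\qquad i\in I,$$
where the second summand in the numerator is omitted if $\sigma_j=0$. The coefficients are independent centered Gaussians, with variances
$$\omega_{ji}^2=\frac{\sigma_i^2+\sigma_j^2}{(\sigma_i^2-\sigma_j^2)^2}\in\Big[\frac1{2(\sigma_i-\sigma_j)^2},\ \frac1{(\sigma_i-\sigma_j)^2}\Big].\tag{1}$$

For a seminorm $\mathcal N$ on $\mathbb R^{N\times w}$, put
$$\mu_p(\mathcal N):=\|\mathcal N(L)\|_{L^p}.$$
Call $\mathcal N$ *basis-free* if $\mathcal N(YO)=\mathcal N(Y)$ for all orthogonal $O$. In that case $\mathcal N(W)$ depends only on the two subspaces. Unitarily invariant norms, $\ell_{2,q}$ norms and the seminorms $\|x^TY\|$ are basis-free. When $w=1$, every seminorm is basis-free.

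**Theorem 2.1** (Basis-free norms: asymptotic version). *Consider a sequence of models with $w<N$, $\delta/\sqrt r\to\infty$ and $\sigma_s/\sqrt{N+n}\to\infty$. For every sequence of basis-free norms,*
$$\mathcal N(W)/\mathcal N(L)\longrightarrow1\quad\text{in probability.}$$

For a general norm, the columns of $W$ must first be matched with those of $U_I$. We match them through the right singular vectors and set
$$M:=W\,\widetilde V_I^TV_I=P_{U_I^\perp}\big(\widetilde U_I\widetilde V_I^T\big)V_I .$$
The next two theorems hold at every signal strength.

**Theorem 2.2** (Domination). *For every $B\in\mathbb R^{N\times w}$,*
$$\mathbb E\,e^{\langle B,M\rangle}\le\mathbb E\,e^{a\langle B,L\rangle},$$
*where $a=1$ if $k=s=1$, $a=2$ if $k=1$, and $a=4$ in general. Moreover, $\mathbb E f(M)\le\mathbb E f(CL)$ for every convex $f:\mathbb R^{N\times w}\to\mathbb R$.*

The accuracy of the approximation $M\approx L$ is governed by a single parameter. Put $\kappa_0=0$ and
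$$\kappa_l^2:=\sum_{j=1}^m\Big(\sigma_j-\frac{\sigma_l+\sigma_{l+1}}2\Big)^{-2},\qquad\kappa:=\kappa_{k-1}+\kappa_s\le\frac{4\sqrt r}{\delta}+\frac{4\sqrt m}{\sigma_s}.\tag{2}$$

**Theorem 2.3** (All norms). *For every seminorm $\mathcal N$ and every $p\ge1$,*
$$\|\mathcal N(M-L)\|_{L^p}\le C\min\Big\{1,\ \kappa+\frac{\sqrt p}{\delta}\Big\}\,\mu_p(\mathcal N).$$

Since $\kappa\ge2/\delta$, this gives in particular
$$\big|\,\mathbb E\mathcal N(M)-\mathbb E\mathcal N(L)\,\big|\le C\kappa\,\mathbb E\mathcal N(L).$$

For basis-free norms we can return to the usual Procrustes alignment. Let $O$ be the orthogonal factor in the polar decomposition of $U_I^T\widetilde U_I$. Let $\theta_U$ and $\theta_V$ be the largest principal angles of the pairs $(U_I,\widetilde U_I)$ and $(V_I,\widetilde V_I)$.

**Theorem 2.4** (Procrustes alignment). *Let $\mathcal N$ be a basis-free seminorm, let $t\ge1$, and put $\varepsilon=\kappa+\sqrt t/\delta$.*

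*(i) One always has $\|\cos\theta_V\cdot\mathcal N(W)\|_{L^t}\le C\mu_t(\mathcal N)$.*

*(ii) If $\varepsilon\le c$, then with probability at least $1-Ce^{-t}$,*
$$\mathcal N(WO^T-L)\le C\varepsilon\,\mu_t(\mathcal N),\tag{3}$$
$$\mathcal N(\widetilde U_IO^T-U_I-L)\le C\varepsilon\,\mu_t(\mathcal N)+C\varepsilon^2\mathcal N(U_I),\tag{4}$$
$$\mathcal N(W\widetilde D_IO^T-LD_I)\le C\Big(\varepsilon+\frac{\sqrt m}{\sigma_s}\Big)\|\mathcal N(LD_I)\|_{L^t}.\tag{5}$$

The results for right singular vectors follow by transposition.

### 2.2. $\ell_\infty$, $\ell_{2,\infty}$ and other classical norms

To obtain a bound in a particular norm, it remains only to estimate that norm of $L$.

**Corollary 2.5.** *Let $t\ge1$, $\delta\ge C\sqrt{r+t}$ and $\sigma_s\ge C\sqrt m$. Put $w'=\min\{w,r-w\}$ and $\iota=\mathbf 1_{\{w<r\}}$. Fix a unit vector $x$ and a unitarily invariant norm. With probability at least $1-Ce^{-t}$,*
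$$|||\sin\angle(U_I,\widetilde U_I)|||\le C\,|||I_{w'}|||\frac{\sqrt{r+t}}{\delta}+C\,|||I_w|||\frac{\sqrt{N+t}}{\sigma_s},$$
$$\|x^TW\|\le C\sqrt{w+t}\,\Big(\frac{\iota\|x^TU\|}{\delta}+\frac1{\sigma_s}\Big),$$
$$\|W\|_{2,\infty}\le C\sqrt{w+t+\log N}\,\Big(\frac{\iota\|U\|_{2,\infty}}{\delta}+\frac1{\sigma_s}\Big),$$
$$\|W\widetilde D_I\|_{2,\infty}\le C\sqrt{w+t+\log N}\,\Big(\frac{\iota\,\sigma_k\|U\|_{2,\infty}}{\delta}+1\Big).$$
*Here $I_w$ is the $w\times w$ identity matrix.*

**Remark 2.6.** The corresponding results of [16] require $\delta\gtrsim r\sqrt{r+\log m}$. The $\ell_{2,\infty}$ bound there is of order
$$\sqrt{w(r+\log m)}\,\frac{\|U\|_{2,\infty}}{\delta}+\frac{\sqrt{wr\log m}}{\sigma_s}.$$
Corollary 2.5 relaxes the gap condition by a factor $r$ and replaces both prefactors by $\sqrt{w+\log m}$. It also removes the factor $\sqrt w$ from the operator norm bound. The simulations in [16] anticipate these savings in the bounds.

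## 3. Related work

**Subspace bounds of $\ell_2$ type.** The deterministic theory is due to Davis and Kahan [6] and Wedin [18]. The matrix $M$ carries a sine and a cosine, so Theorem 2.2 is a stochastic relative of the $\sin2\Theta$ theorem of [6]. O'Rourke, Vu and Wang [12, 13] improved the classical bounds for low-rank signals and random noise, and [16] builds on their work. Lai and Mangoubi [9] obtain Frobenius norm bounds from matrix diffusions. Cai and Zhang [4] treat unbalanced dimensions.

**Entrywise bounds and first-order expansions.** The formula for $L$ is classical. Several works justify a linear approximation in a specific loss. These include R. Wang [17] and Abbe, Fan, Wang and Zhong [2] for entries, Abbe, Fan and Wang [1] for $\ell_{2,q}$ norms, and Yan and Wainwright [19] and Chang and Cape [5] for rows of the full signal subspace. Koltchinskii and Xia [8] and Agterberg [3] study linear forms. In particular, for $w=r$ the row bounds of Corollary 2.5 are essentially those of [19].

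More recently, Liu, Wang and Wang [11] extended the approach of [16] to heterogeneous noise. For Gaussian noise, their gap condition is at least of order $\sqrt w\,r\log^2n$. Zhong and Ling [20] give deterministic first-order expansions with a Frobenius norm remainder, governed by $\|E\|/\delta$. I know of no earlier result that is uniform over all norms.

**Gaussian tools.** The passage from linear functionals to norms is Talagrand's comparison theorem [14]. We use van Handel's convex-order form of it [7], which builds on an argument of J. Liu. The change of variables behind Lemma 6.1 is standard; compare the theory of monotone shifts in Üstünel and Zakai [15]. I have not seen its use with a skew-symmetric image of a convex gradient, or in subspace perturbation.

## 4. Discussion

### 4.1. Optimality

**The parameter $\kappa$.** Suppose $N\ge n$, transposing if necessary. Then $\kappa\le C\,\mathbb E\|L\|$. Indeed,
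$$\kappa_s^2\le4\sum_{s<j\le m}(\sigma_s-\sigma_j)^{-2}+4\sum_{i\in I}(\sigma_i-\sigma_{s+1})^{-2}+4\sum_{i<k}(\sigma_i-\sigma_k)^{-2}.$$
By (1), each sum is at most twice the mean square norm of one row or column of coefficients of $L$. The term $\kappa_{k-1}$ is handled in the same way.

So $\kappa$ is small whenever the left and right first-order terms are small in the operator norm. Conversely, $\|M\|\le1$, so $L$ cannot approximate $M$ when $\kappa$ is large.

**The relative error.** Let $N=n\ge2$ and $A=\sigma e_1e_1^T$, so that $\kappa=2\sqrt n/\sigma$. Fix $E$ and let $\sigma\to\infty$. Then $\widetilde\sigma_1=\sigma+E_{11}+O(\sigma^{-1})$ and
$$\widetilde v_1=e_1+\sigma^{-1}\sum_{l\ge2}E_{1l}e_l+O(\sigma^{-2}).$$
Substituting into $\widetilde u_1=\widetilde A\widetilde v_1/\widetilde\sigma_1$ gives
$$\sigma^2\,e_j^T(M-L)\longrightarrow\sum_{l\ge2}E_{jl}E_{1l}-E_{j1}E_{11},\qquad j\ge2.\tag{6}$$
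Given the first row of $E$, the limit has the law of $\|e_1^TE\|\cdot\sigma L$. By Fatou's lemma,
$$\liminf_{\sigma\to\infty}\frac{\mathbb E\mathcal N(M-L)}{\kappa\,\mathbb E\mathcal N(L)}\ge c .$$
So the rate in Theorem 2.3 is attained for every norm.

**The rank.** If $k=s=1$ and $\sigma_2=\dots=\sigma_r$, then $\mathbb E\|L\|^2\asymp(r-1)/\delta_1^2+(N-r)/\sigma_1^2$. Theorem 2.1 therefore confirms the lower bound of order $\sqrt r/\delta_1$ that [16] proposes on numerical grounds.

**The noise.** Theorem 2.3 fails for independent random signs. The expansion (6) still holds, and its limit has expected $\ell_\infty$ norm of order $\sqrt{n\log n}$. However, $\sigma^2\kappa\|L\|_\infty=2\sqrt n$.

### 4.2. Contribution and scope

The results reduce a perturbation problem in any norm to a computation for a matrix with independent Gaussian coefficients. They give lower bounds as well as upper bounds.

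There are three limitations. Most constants are not explicit, unlike those of [16]. The Procrustes alignment is treated only for basis-free norms, while other norms use the alignment in $M$. The case $s=N=n$ is excluded.

## 5. Applications

### 5.1. Aligned singular values

Take $k=1$ and $s=r$. The supplement of [16] compares the two weighted errors $\widetilde U_r\widetilde D_r-UO\widetilde D_r$ and $\widetilde U_r\widetilde D_rO^T-UD$. The comparison requires a bound on $\|O\widetilde D_rO^T-D\|$. Such a bound is known when the left Procrustes rotation is used on one side and the right one on the other [19]. Wang suggests from simulations that it also holds with $O$ on both sides, and leaves the question open.

**Theorem 5.1.** *Let $r<m$, $t\ge1$ and $\sigma_r\ge C\sqrt{m+t}$. With probability at least $1-Ce^{-t}$,*
$$\|O\widetilde D_rO^T-D\|\le C\Big(\sqrt{r+t}+\frac{m+t}{\sigma_r}\Big).$$

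The bound does not depend on $\sigma_1$.

### 5.2. Unbalanced matrices

When $n\gg N$, the left subspace can be accurate although the right one is not. Wang [16] raises this regime as a direction for further work. Our upper bounds persist in it, at the cost of one factor.

**Corollary 5.2.** *Let $k=1$, $t\ge1$ and $\sigma_s\ge C\sqrt{N+t}$, and let $\mathcal N$ be a basis-free seminorm. With probability at least $1-Ce^{-t}$, either $\theta_U>\pi/3$ or*
$$\mathcal N(W)\le C\Big(1+\frac{\sqrt n}{\sigma_s}\Big)\mu_t(\mathcal N).$$

For $s=r$ and the operator norm, this is the minimax rate of [4].

## 6. Basic tools and proof overview

### 6.1. Basic tools

The main tool is the following inequality.

**Lemma 6.1.** *Let $h:\mathbb R^d\to\mathbb R$ be convex, let $J$ be a skew-symmetric $d\times d$ matrix, and let $g$ be a standard Gaussian vector. Then*
$$\mathbb E\exp\Big(\langle g,J\nabla h(g)\rangle-\tfrac12\|J\nabla h(g)\|^2\Big)\le1.$$

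If $\nabla h(g)$ were replaced by a vector independent of $g$, the expectation would equal one.

**Lemma 6.2** ([7, Theorem 1.1]). *Let $G$ be a nondegenerate centered Gaussian vector. Let $X$ be a centered random vector such that, for all $b\ne0$ and $x>0$,*
$$\mathbb P(|\langle b,X\rangle|>x)\le2\exp\Big(-\frac{x^2}{2a^2\operatorname{Var}\langle b,G\rangle}\Big).$$
*Then $\mathbb Ef(X)\le\mathbb Ef(CaG)$ for every convex $f$.*

In particular, $\|\mathcal N(X)\|_{L^p}\le Ca\|\mathcal N(G)\|_{L^p}$ for all seminorms and all $p\ge1$. This consequence needs no centering, because $X$ may be multiplied by an independent sign.

**Lemma 6.3** (Latała [10]). *If $\Gamma$ has independent $\mathcal N(0,a_{ij}^2)$ entries, then*
$$\mathbb E\|\Gamma\|\le C\Big[\max_i\Big(\sum_ja_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ia_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}a_{ij}^4\Big)^{1/4}\Big].$$

We also use two standard consequences of Gaussian concentration. First, a standard Gaussian $a\times b$ matrix has norm at most $\sqrt a+\sqrt b+\sqrt{2t}$ with probability at least $1-e^{-t}$. Second,
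$$\mu_p(\mathcal N)\asymp\mu_1(\mathcal N)+\sqrt p\,\lambda,\qquad\operatorname{Var}\mathcal N(L)\le\lambda^2,\tag{7}$$
where $\lambda$ is the largest standard deviation of $\ell(L)$ over linear functionals with $|\ell|\le\mathcal N$.

Next we describe the geometry. Let $\mathcal M_l$ be the set of matrices $FG^T$, where $F\in\mathbb R^{N\times l}$ and $G\in\mathbb R^{n\times l}$ have orthonormal columns. Put
$$Q_l=U_lV_l^T,\qquad\widetilde Q_l=\widetilde U_l\widetilde V_l^T,\qquad\Delta_l=\widetilde Q_l-Q_l,$$
all equal to zero for $l=0$. By von Neumann's trace inequality, $\widetilde Q_l$ is almost surely the unique maximizer of $\langle\widetilde A,\cdot\rangle$ on $\mathcal M_l$.

By rotation invariance we may work in the bases $(u_i)$ and $(v_i)$, so that $A$ is diagonal. We pad matrices with zeros to size $m\times m$ when needed, and write $B^\pm=(B\pm B^T)/2$.

Call $B\in\mathbb R^{N\times n}$ *admissible* if $B^+_{ij}=0$ whenever $\sigma_i=\sigma_j$, and $B^-_{ij}=0$ whenever $\sigma_i=\sigma_j=0$. For such $B$, with the convention $0/0=0$, define the skew-symmetric matrices
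$$K_{ij}=\frac{B^+_{ij}}{\sigma_j-\sigma_i},\qquad K'_{ij}=\frac{B^-_{ij}}{\sigma_i+\sigma_j},\qquad K_1=K+K',\qquad K_2=K-K'.$$
Set
$$J_BZ=K_1Z-ZK_2,\qquad|B|_A^2=\|K\|_F^2+\|K'\|_F^2 .$$

**Lemma 6.4.** *The map $J_B$ is a skew-symmetric operator on $\mathbb R^{N\times n}$, it is linear in $B$, and its flow preserves $\mathcal M_l$. Moreover,*
$$J_BA=B,\qquad\|J_BZ\|_F\le2|B|_A\|Z\|,\qquad\langle B,\widetilde Q_l\rangle=\langle E,J_B\widetilde Q_l\rangle.\tag{8}$$

The following fact is well known.

**Lemma 6.5.** *If $l<m$, every local maximizer of a linear functional on $\mathcal M_l$ is a global maximizer.*

The last tool is an operator norm estimate.

**Proposition 6.6.** *If $1\le l\le r$, $l<m$ and $\delta_l>0$, then for all $p\ge1$,*
$$\big\|\,\|\Delta_l\|\,\big\|_{L^p}\le C\big(\kappa_l+\sqrt p/\delta_l\big).$$

### 6.2. Proof overview

By (8), every linear functional of $M$ is built from terms $\langle E,J_B\widetilde Q_l\rangle$. Since $\widetilde Q_l$ is the gradient of a convex function of $E$, Lemma 6.1 shows that these terms are subgaussian, with the variances of $L$ up to a constant. Lemma 6.2 then treats all norms at once.

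The remainder $M-L$ has the same form, with $\Delta_l$ in place of $\widetilde Q_l$. But $\Delta_l$ is also a convex gradient. So the same bound holds for the remainder, with the extra factor $\|\Delta_l\|$.

It remains to show that $\Delta_l$ is small. Stationarity alone cannot do this, because it does not exclude distant critical points. We therefore maximize with a barrier around $Q_l$. The penalized maximizer is again a convex gradient, and this lets us show that the barrier is inactive with high probability.

## S.1. Proofs of Lemmas 6.1, 6.4 and 6.5

**Proof of Lemma 6.1.** Suppose first that $h$ is smooth, with Hessian $H\succ0$ everywhere. Put $\Theta(x)=x-J\nabla h(x)$.

If $\Theta(x)=\Theta(y)$, then $x-y=J(\nabla h(x)-\nabla h(y))$. Skew-symmetry gives $\langle x-y,\nabla h(x)-\nabla h(y)\rangle=0$, and strict convexity gives $x=y$. So $\Theta$ is injective. Also,
$$\det D\Theta=\det(I_d-H^{1/2}JH^{1/2})\ge1,$$
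because the nonzero eigenvalues of a real skew-symmetric matrix come in imaginary conjugate pairs.

Let $\gamma$ be the standard Gaussian density. Changing variables,
$$1\ge\int\gamma(\Theta(x))\det D\Theta(x)\,dx\ge\int\gamma(x)\,e^{\langle x,J\nabla h(x)\rangle-\|J\nabla h(x)\|^2/2}\,dx .$$

For general $h$, apply this to $h*\eta_\epsilon+\epsilon\|x\|^2$, where $\eta_\epsilon$ is a compactly supported mollifier. The gradients converge to $\nabla h$ almost everywhere, and Fatou's lemma finishes the proof. ∎

We use the lemma in the following form. Let $\Psi:\mathcal M_l\to[0,\infty]$ be lower semicontinuous and finite somewhere, and let $Z_0$ be deterministic. The function
$$h(E)=\max_{Z\in\mathcal M_l}\{\langle A+E,Z\rangle-\Psi(Z)\}-\langle E,Z_0\rangle$$
is convex, and $Z-Z_0$ is a subgradient for every maximizer $Z$. So the maximizer is almost surely unique, and $\nabla h=Z-Z_0$. Hence, for all admissible $B$,
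$$\mathbb E\exp\Big(\langle E,J_B(Z-Z_0)\rangle-\tfrac12\|J_B(Z-Z_0)\|_F^2\Big)\le1.\tag{9}$$

**Proof of Lemma 6.4.** If $\sigma_i=0<\sigma_j$, then $(K_1)_{ij}=B_{ij}/\sigma_j$ and $(K_2)_{ij}=B_{ji}/\sigma_j$. Both entries vanish if $\sigma_i=\sigma_j=0$. Thus $K_1$ is supported in the leading $N\times N$ block and $K_2$ in the leading $n\times n$ block. It follows that $J_B$ is a skew-symmetric operator on $\mathbb R^{N\times n}$. Its flow $Z\mapsto e^{tK_1}Ze^{-tK_2}$ preserves $\mathcal M_l$.

Next,
$$(J_BA)_{ij}=K_{ij}(\sigma_j-\sigma_i)+K'_{ij}(\sigma_i+\sigma_j)=B_{ij}.$$
The norm bound follows from $\|K_1\|_F^2+\|K_2\|_F^2=2|B|_A^2$.

Finally, maximality gives $\langle A+E,J_B\widetilde Q_l\rangle=0$. Therefore
$$\langle E,J_B\widetilde Q_l\rangle=-\langle A,J_B\widetilde Q_l\rangle=\langle B,\widetilde Q_l\rangle.\qquad∎$$

**Proof of Lemma 6.5.** Let $Z=FG^T$ be a local maximizer of $\langle X,\cdot\rangle$. Stationarity under left and right rotations makes $XZ^T$ and $Z^TX$ symmetric. Hence $X=FTG^T+X'$, where $T$ is symmetric, $F^TX'=0$ and $X'G=0$. After rotating $F$ and $G$ together, we may take $T$ diagonal. Let $\tau$ be its least diagonal entry, and let $f,g$ be the corresponding columns.

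If $l<\min\{N,n\}$, choose unit vectors $f'\perp F$ and $g'\perp G$ with $f'^TXg'=\|X'\|$. Turning $f$ toward $f'$ and $g$ toward $g'$ by an angle $\alpha$ changes the objective by $(\|X'\|-\tau)\sin^2\alpha$.

If $l=\min\{N,n\}<m$, then $X'=0$. Turning only the vector on the longer side out of the frame changes the objective by $\tau(\cos\alpha-1)$.

In both cases $\tau\ge\|X'\|$. So $\langle X,Z\rangle=\operatorname{tr}T$ is the sum of the $l$ largest singular values of $X$. ∎

## S.2. Proof of Proposition 6.6

Partition matrices into blocks, with leading block of size $l\times l$. Let
$$\mathcal T=\{B\in\mathbb R^{N\times n}:B_{11}^T=-B_{11},\ B_{22}=0\},$$
and let $\pi$ be the orthogonal projection onto $\mathcal T$. Every $B\in\mathcal T$ is admissible.

Define $\phi(x)=(\tfrac34-x)_+^2/(x-\tfrac12)$ for $x>\tfrac12$, and $\phi(x)=\infty$ otherwise. Let $Z$ maximize
$$\langle\widetilde A,Z\rangle-\operatorname{tr}\phi(Z_{11}^+)\quad\text{over }\mathcal M_l .$$
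Define $\Xi\in\mathcal T$ by requiring $\langle B,\Xi\rangle=\langle E,J_BZ\rangle$ for all $B\in\mathcal T$.

*Step 1. The size of $\Xi$.* Put $d_i=|\sigma_i-(\sigma_l+\sigma_{l+1})/2|$, so that $d_i\ge\delta_l/2$. On the off-diagonal blocks, $|\sigma_i-\sigma_j|=d_i+d_j$. Outside the $(2,2)$ block, $\sigma_i+\sigma_j\ge d_i+d_j$. Since these weights are symmetric in $i$ and $j$, every $B\in\mathbb R^{N\times n}$ satisfies
$$|\pi B|_A^2\le\sum_{i,j}\frac{(\pi B)_{ij}^2}{(d_i+d_j)^2}\le\sum_{i,j}\frac{B_{ij}^2}{(d_i+d_j)^2}=\operatorname{Var}\langle B,\Gamma\rangle,$$
where $\Gamma$ has independent $\mathcal N(0,(d_i+d_j)^{-2})$ entries.

By (8) and (9), $\mathbb Ee^{\langle B,\Xi\rangle}\le e^{2\operatorname{Var}\langle B,\Gamma\rangle}$. So Lemma 6.2 compares $\Xi$ with $\Gamma$, with $a=2$. Lemma 6.3 and the bound $(d_i+d_j)^{-4}\le d_i^{-2}d_j^{-2}$ give $\mathbb E\|\Gamma\|\le C\kappa_l$. Moreover, $\|\Gamma\|$ is a $\delta_l^{-1}$-Lipschitz function of standard Gaussians. Therefore
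$$\big\|\,\|\Xi\|\,\big\|_{L^p}\le C(\kappa_l+\sqrt p/\delta_l).$$

It now suffices to prove $\|\Delta_l\|\le6\|\Xi\|$ almost surely. Since $\|\Delta_l\|\le2$, we may assume $\|\Xi\|<1/3$.

*Step 2. Stationarity.* Put $S=Z_{11}^+$, $Y=\pi Z$ and $\Lambda=-\phi'(S)\succeq0$. The penalty is finite at $Z$, so $\frac12I_l\prec S\preceq I_l$. Differentiating along the flow of $J_B$ gives $\langle A+E+\Lambda,J_BZ\rangle=0$. Since $J_BA=B$, this reads
$$\langle B,Y\rangle=\langle B,\Xi\rangle+\langle\Lambda,J_BZ\rangle,\qquad B\in\mathcal T.\tag{10}$$

Choose $B=\Lambda Y+Y\Lambda\in\mathcal T$. Then $B^-=\Lambda Z^-+Z^-\Lambda$. The matrices $B^+$ and $Z^+\Lambda-\Lambda Z^+$ have the same $(2,1)$ block, and $K$ vanishes on the diagonal blocks. Using $J_BZ=KZ-ZK+K'Z+ZK'$, we find
$$\begin{aligned}\langle\Lambda,J_BZ\rangle&=-\langle K,Z^+\Lambda-\Lambda Z^+\rangle-\langle K',Z^-\Lambda+\Lambda Z^-\rangle\\&=-2\sum_{i\le l<j}\frac{(B^+_{ji})^2}{\sigma_i-\sigma_j}-\sum_{i,j}\frac{(B^-_{ij})^2}{\sigma_i+\sigma_j}\ \le\ 0.\end{aligned}$$

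Put $q^2=\langle B,Y\rangle=\|\Lambda^{1/2}Y\|_F^2+\|Y\Lambda^{1/2}\|_F^2$. By (10) and the Cauchy–Schwarz inequality, $q^2\le q\sqrt{2\operatorname{tr}\Lambda}\,\|\Xi\|$. Hence
$$\operatorname{tr}\big[\Lambda\,(YY^T+Y^TY)_{11}\big]=q^2\le2\|\Xi\|^2\operatorname{tr}\Lambda.\tag{11}$$

*Step 3. The barrier is inactive.* Write $Z=FG^T$, and let $F_1,G_1$ consist of the first $l$ rows of $F,G$. Then
$$2S^2+(YY^T+Y^TY)_{11}=(ZZ^T+Z^TZ)_{11}=F_1F_1^T+G_1G_1^T\succeq F_1G_1^T+G_1F_1^T=2S.$$
Consequently,
$$(YY^T+Y^TY)_{11}\succeq2S(I_l-S)\succeq I_l-S.\tag{12}$$

The matrix $\Lambda$ is supported on the eigenspaces of $S$ with eigenvalue below $3/4$. So (11) and (12) give $\frac14\operatorname{tr}\Lambda\le\frac29\operatorname{tr}\Lambda$, which forces $\Lambda=0$.

Now (10) gives $Y=\Xi$, and (12) gives
$$\|I_l-S\|\le2\|\Xi\|^2<\tfrac14 .$$
Thus the penalty vanishes near $Z$, and $Z$ is a local maximizer of $\langle\widetilde A,\cdot\rangle$. By Lemma 6.5, $Z=\widetilde Q_l$.

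*Step 4. Conclusion.* For a unit vector $x\in\mathbb R^l$,
$$\|ZV_lx-U_lx\|^2\le2-2x^TSx\le4\|\Xi\|^2 .$$
So $\|\Delta_lV_l\|\le2\|\Xi\|$, and likewise $\|Z^TU_l-V_l\|\le2\|\Xi\|$. The latter bound implies
$$\|\Delta_lP_{V_l^\perp}\|=\|\sin\angle(V_l,\widetilde V_l)\|=\|P_{\widetilde V_l^\perp}(V_l-Z^TU_l)\|\le2\|\Xi\|.$$
Hence $\|\Delta_l\|\le4\|\Xi\|$. ∎

## S.3. Proofs of Theorems 2.2 and 2.3

Let $\mathcal H$ be the space of $N\times n$ matrices supported on the positions $(j,i)$ with $j\notin I$ and $i\in I$. We view $L$ and $M$ as elements of $\mathcal H$. Then $M$ is the projection of $\widetilde Q_s-\widetilde Q_{k-1}$ onto $\mathcal H$.

Every $B\in\mathcal H$ is admissible, and
$$|B|_A^2=\sum_{j,i}\frac{B_{ji}^2}2\Big(\frac1{(\sigma_i-\sigma_j)^2}+\frac1{(\sigma_i+\sigma_j)^2}\Big)=\operatorname{Var}\langle B,L\rangle.\tag{13}$$
For $j\notin I$ and $i\in I$, the matrix $J_B(Q_s-Q_{k-1})$ has $(j,i)$ entry $\sigma_iB_{ji}/(\sigma_i^2-\sigma_j^2)$ and $(i,j)$ entry $\sigma_jB_{ji}/(\sigma_i^2-\sigma_j^2)$. Its other entries vanish. Together with (8), this gives
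$$\langle B,L\rangle=\langle E,J_B(Q_s-Q_{k-1})\rangle,\qquad\langle B,M\rangle=\langle E,J_B(\widetilde Q_s-\widetilde Q_{k-1})\rangle.\tag{14}$$

**Proof of Theorem 2.2.** It suffices to take $B\in\mathcal H$. By (8) and (9), with $\Psi=0$ and $Z_0=0$,
$$\mathbb E\exp\langle E,J_B\widetilde Q_l\rangle\le\exp(2|B|_A^2).$$
By (13) and (14), this is the claim with $a=2$ when $k=1$. In general, apply it to $\pm2B$ and use the Cauchy–Schwarz inequality to get $a=4$.

If $k=s=1$, then
$$\|J_B\widetilde Q_1\|_F^2=\|K_1\widetilde u_1\|^2+\|K_2\widetilde v_1\|^2\le\tfrac12\big(\|K_1\|_F^2+\|K_2\|_F^2\big)=|B|_A^2,$$
because the nonzero singular values of a skew-symmetric matrix come in pairs. This gives $a=1$.

The exponential bound forces $\mathbb EM=0$ and implies the tail condition of Lemma 6.2. That lemma gives the convex order. ∎

**Proof of Theorem 2.3.** For $l\in\{k-1,s\}$, define $R_l\in\mathcal H$ by $\langle B,R_l\rangle=\langle E,J_B\Delta_l\rangle$. By (14), $M-L=R_s-R_{k-1}$. Since $R_0=0$, we may assume $l\ge1$.

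Apply (9) to multiples of $B$, with $\Psi=0$ and $Z_0=Q_l$. By (8) and Markov's inequality, for all $\eta,x>0$,
$$\mathbb P\big(|\langle B,R_l\rangle|>x,\ \|\Delta_l\|\le\eta\big)\le2\exp\Big(-\frac{x^2}{8\eta^2|B|_A^2}\Big).$$
Lemma 6.2 and (13) then give, for every $q\ge1$,
$$\big\|\mathcal N(R_l)\mathbf 1_{\{\|\Delta_l\|\le\eta\}}\big\|_{L^q}\le C\eta\,\mu_q(\mathcal N).\tag{15}$$
Taking $\eta=2$ and $q=p$ proves the bound $C\mu_p(\mathcal N)$.

Next put $\rho=\|\,\|\Delta_l\|\,\|_{L^{4p}}$. Let $\Omega_0=\{\|\Delta_l\|\le\rho\}$, and for $j\ge1$ let $\Omega_j=\{2^{j-1}\rho<\|\Delta_l\|\le2^j\rho\}$. Markov's inequality gives $\mathbb P(\Omega_j)^{1/(2p)}\le4^{1-j}$. By Hölder's inequality, (15) and (7),
$$\|\mathcal N(R_l)\|_{L^p}\le\sum_{j\ge0}C\,2^j\rho\,\mu_{2p}(\mathcal N)\,4^{1-j}\le C\rho\,\mu_p(\mathcal N).$$
Finally, $\rho\le C(\kappa+\sqrt p/\delta)$ by Proposition 6.6. ∎

## S.4. Proofs of Theorems 2.1 and 2.4 and Corollary 2.5

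Every square contraction is a convex combination of orthogonal matrices. So a basis-free seminorm satisfies
$$\mathcal N(YX)\le\mathcal N(Y)\|X\|,\qquad X\in\mathbb R^{w\times w}.\tag{16}$$

**Proof of Theorem 2.4.** Put $H=\widetilde V_I^TV_I$, so that $M=WH$. The least singular value of $H$ is $\cos\theta_V$. By (16), $\cos\theta_V\cdot\mathcal N(W)\le\mathcal N(M)$, and Theorem 2.2 gives (i).

For (ii), put $\mathcal N_D(Y)=\mathcal N(YD_I)$. This seminorm need not be basis-free, but Theorem 2.3 still applies to it. We use Proposition 6.6 and Theorem 2.3 with $p=t$, together with Markov's inequality. With probability at least $1-Ce^{-t}$,
$$\rho:=\|\Delta_s-\Delta_{k-1}\|\le C\varepsilon\le\tfrac14,\qquad\|E\|\le C\sqrt{m+t},$$
and both $\mathcal N'=\mathcal N$ and $\mathcal N'=\mathcal N_D$ satisfy
$$\mathcal N'(M-L)\le C\varepsilon\,\mu_t(\mathcal N'),\qquad\mathcal N'(L)+\mathcal N'(M)\le C\mu_t(\mathcal N').$$

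Write $U_I^T\widetilde U_I=TO$ with $T\succeq0$. Since $\widetilde U_IH-U_I=(\Delta_s-\Delta_{k-1})V_I$, we have $\sin\theta_U\le\rho$ and $\|H-O^TT\|\le\rho$. Hence
$$\|I_w-T\|\le\rho^2,\qquad\|H-O^T\|\le2\rho\le\tfrac12.\tag{17}$$
By (16), $\mathcal N(W)\le2\mathcal N(M)$ and $\mathcal N(WO^T-M)\le4\rho\,\mathcal N(M)$. This proves (3). The identity
$$\widetilde U_IO^T-U_I=WO^T+U_I(T-I_w)$$
then gives (4).

For (5), the relation $\widetilde D_I\widetilde U_I^T=\widetilde V_I^T\widetilde A^T$ yields
$$W\widetilde D_IO^T=\big(MD_I+W\widetilde V_I^TE^TU_I\big)T^{-1}.$$
Therefore
$$\mathcal N(W\widetilde D_IO^T-LD_I)\le2\mathcal N_D(M-L)+2\|E\|\,\mathcal N(W)+2\rho^2\mathcal N_D(L).$$
To finish, use $\mathcal N(W)\le2\mathcal N_D(M)/\sigma_s$ and $\sqrt t/\sigma_s\le\varepsilon$. ∎

**Proof of Theorem 2.1.** By (2), $\varepsilon\to0$ for each fixed $t$. By (3) and (7),
$$|\mathcal N(W)-\mathcal N(L)|/\mu_1(\mathcal N)\to0\quad\text{in probability.}$$
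It remains to show that $\mathcal N(L)/\mu_1$ is rarely small. For $\eta\le1/2$,
$$\mathbb P(\mathcal N(L)\le\eta\mu_1)\le\min\{4\lambda^2/\mu_1^2,\ \eta\mu_1/\lambda\}\le C\eta^{2/3}.$$
The first bound in the minimum is Chebyshev's inequality. The second holds because $\mathcal N(L)$ dominates the absolute value of a centered Gaussian variable of variance $\lambda^2$. ∎

**Proof of Corollary 2.5.** By (2), (3) and (5), it suffices to bound the $L^t$ norms of the corresponding expressions in $L$. We have $\omega_{ji}\le1/\delta$ for $j\le r$, and $\omega_{ji}=1/\sigma_i$ for $j>r$.

The matrices $P_UL$ and $P_{U^\perp}L$ have ranks at most $w'$ and $w$. By comparison with Gaussian matrices of constant variance, their operator norms have $L^t$ norms at most $C\sqrt{r+t}/\delta$ and $C\sqrt{N+t}/\sigma_s$. This gives the first bound.

The vector $x^TL$ has $w$ independent centered Gaussian coordinates. Their standard deviations are at most $\iota\|x^TU\|/\delta+1/\sigma_s$. Gaussian concentration gives the second bound, and a union bound over the rows gives the third. For $x^TLD_I$ the standard deviations are at most $\iota\sigma_k\|x^TU\|/\delta+1$, which gives the fourth. ∎

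## S.5. Proofs of Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1.** Here $\delta=\sigma_r$, so $\varepsilon\le C\sqrt{m+t}/\sigma_r$. We work on the event from the proof of Theorem 2.4(ii), and also assume $\|U^TEV\|\le C\sqrt{r+t}$. Put
$$\bar U=\widetilde U_rO^T,\qquad\bar V=\widetilde V_rO^T,\qquad\Sigma=O\widetilde D_rO^T,\qquad T=U^T\bar U,\qquad F=V^T\bar V.$$
Then $\widetilde A\bar V=\bar U\Sigma$ and $\widetilde A^T\bar U=\bar V\Sigma$, and both $T$ and $\Sigma$ are symmetric. By (17) and $\sin\theta_U,\sin\theta_V\le\rho$, we have $\|F-I_r\|\le\frac12$ and $\|\bar U-U\|+\|\bar V-V\|\le C\rho$.

Write $X\approx X'$ if $\|X-X'\|\le C(\sqrt{r+t}+(m+t)/\sigma_r)$. This relation survives transposition and multiplication by matrices of bounded norm. The bounds above give $U^TE\bar V\approx0$ and $V^TE^T\bar U\approx0$.

*Step 1. Three deterministic relations.* Since $P_{U^\perp}A=0$,
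$$(I_r-T^2)\Sigma=\bar U^TP_{U^\perp}E\bar V\approx0.$$
Multiplying by $(I_r+T)^{-1}$ and transposing gives
$$T\Sigma\approx\Sigma\approx\Sigma T\approx\Sigma T^{-1}.$$
The identity $U^T\widetilde A\bar V=T\Sigma$ gives $DF\approx\Sigma$. The identity $V^T\widetilde A^T\bar U=F\Sigma$ gives $DT\approx F\Sigma$, and multiplying by $T^{-1}$ shows that
$$D\approx F\Sigma\approx DT.$$

*Step 2. The skew-symmetric part.* Put $X=U^T\widetilde Q_rV=TF^T$. For any $r\times r$ matrix $B'$, the matrix $B=(DB')^-$ is admissible. It satisfies
$$\langle B',DX^-\rangle=\langle B,\widetilde Q_r\rangle,\qquad|B|_A^2\le\sum_{i,j}\frac{\sigma_i^2(B'_{ij})^2}{(\sigma_i+\sigma_j)^2}\le\|B'\|_F^2 .$$
By (8), (9) and Lemma 6.2, $DX^-$ is dominated by a constant multiple of a standard Gaussian $r\times r$ matrix. So $\|DX^-\|\le C\sqrt{r+t}$ with probability at least $1-e^{-t}$. On this event, $DTF^T\approx DFT$.

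*Step 3. Conclusion.* Combining the two steps,
$$DF^T\approx DTF^T\approx DFT\approx\Sigma T\approx\Sigma,$$
and hence $FD\approx\Sigma$. Therefore
$$(I_r+F)(\Sigma-D)=(\Sigma-FD)+(F\Sigma-D)\approx0.$$
Since $\|(I_r+F)^{-1}\|\le1$, we conclude that $\Sigma\approx D$. ∎

**Proof of Corollary 5.2.** With probability at least $1-Ce^{-t}$, we have $\|EV_s\|\le\sigma_s/4$, $\|E\|\le\sigma_s+\sqrt n$ and, by Theorem 2.2, $\mathcal N(M)\le C\mu_t(\mathcal N)$.

Suppose also that $\theta_U\le\pi/3$. Every $y$ in the span of $\widetilde V_s$ equals $\widetilde A^Tz$ for some $z$ in the span of $\widetilde U_s$. Then
$$\|V_s^Ty\|\ge\big(\tfrac12\sigma_s-\|EV_s\|\big)\|z\|\ge\tfrac14\sigma_s\|z\|,\qquad\|P_{V_s^\perp}y\|\le(\sigma_s+\|E\|)\|z\|.$$
Hence $1/\cos\theta_V\le1+\tan\theta_V\le C(1+\sqrt n/\sigma_s)$. The claim follows from $\cos\theta_V\cdot\mathcal N(W)\le\mathcal N(M)$. ∎
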